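\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Et}{\E_\theta}
\newcommand{\Vart}{\operatorname{Var}_\theta}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\OP}{O_{\PP}}
\newcommand{\oP}{o_{\PP}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ri}{\mathsf{i}}
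\newcommand{\rj}{\mathsf{j}}
\newcommand{\sx}{\mathsf{x}}

\begin{document}

\title[Optimal central limit theorem for Hawkes processes]
{Central limit theorem at the optimal rate for a partially observed system of Hawkes processes: long observation times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ Hawkes processes that interact through a directed Erd\H{o}s--R\'enyi graph of unknown density $p$. Only $K$ of them are recorded, for a time of order $t$. The system is subcritical, and its baseline rate and memory kernel are unknown. In the central limit theorem of Liu, Xu and Zhang for this model, the error on $p$ is never of smaller order than $K^{-1/2}$. For $t\gg N^2\log K$, we construct an estimator with error of order at most $N/(K\sqrt t)+1/N+1/(K\sqrt N)$. Whenever the last term is negligible, we prove a central limit theorem and show that no estimator has a better rate. If moreover $K\gg\sqrt N$ and $t\gg N^4/K^2$, the estimator has the same limit law as the edge density of the whole graph, even if only a vanishing fraction of the individuals is observed.
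\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Hawkes processes \cite{H} model streams of events in which each event makes later ones more likely. When the number $N$ of components is fixed, their interaction kernels can be estimated from one long trajectory, see for instance Bacry and Muzy \cite{BM} and Hansen, Reynaud-Bouret and Rivoirard \cite{HRR}.

Delattre and Fournier \cite{DF} let $N$ grow with the time $t$, and drew the interactions from an Erd\H{o}s--R\'enyi graph whose density $p$ is to be estimated. Liu \cite{L} extended their estimator to the case where $K\le N$ components are observed. For a subcritical system whose kernel has a moment of order $q>3$, the resulting error is of order
\begin{equation}\label{old}
\frac1{\sqrt K}+\frac N{t\sqrt K}+\frac NK\,t^{-\frac12+\frac2{q+1}},
\end{equation}
provided that $Ne^{-cK}\to0$ for a certain $c>0$. Toy models \cite[Section 4]{L} suggested that this rate is close to optimal. Liu, Xu and Zhang \cite[Theorem 2.1]{LXZ}, following \cite{L2}, proved asymptotic normality of that estimator when one term of \eqref{old} dominates the other two. Chevallier, L\"ocherbach and Ost \cite{CLO} estimated the graph density for fully observed binary chains.

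Several works are closer to our method. Pernice et al.\ \cite{PSCR} expanded the covariances of a Hawkes network over paths of the graph. For linear diffusion networks, Matta, Santos and Sayed \cite{MSS} recover the edges between observed nodes by splitting pairwise statistics into two groups, and our first step borrows this idea. The time needed to recover a sparse Hawkes network is studied in \cite{LBB}. Wilting and Priesemann \cite{WP} pointed out that subsampling changes the amplitude of correlations but not the global branching parameter that governs their shape. Our last step relies on a similar principle.

\subsection{Setting}
Let $\theta=(\theta_{ij})_{i,j\le N}$ have independent Bernoulli($p$) entries. Given $\theta$, the counting processes $Z^1,\dots,Z^N$ start from $0$, have no common jumps, and have intensities
\begin{equation}\label{sys}
\lambda^i_u=\mu+\frac1N\sum_{j=1}^N\theta_{ij}\int_{[0,u)}\phi(u-v)\,dZ^j_v .
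\end{equation}
Here $\mu>0$, and $\phi:\R\to[0,\infty)$ vanishes on $(-\infty,0)$. As in \cite{LXZ}, the size $N$ is known, the parameters $p,\mu,\phi$ are unknown, and the data are $(Z^i_u)_{i\le K,\,u\le2t}$.

\subsection{Assumptions}
With $\Lambda=\int\phi$, we suppose throughout that
\begin{equation}\tag{$H$}\label{H}
0<p<1,\qquad 0<\Lambda p<1,\qquad\int u^2\phi(u)\,du<\infty,\qquad\int\phi(u)^2du<\infty .
\end{equation}
For $p\in(0,1)$, this is the assumption $H(q)$ of \cite{LXZ} with $q=2$ instead of $q>3$.

\subsection{Model}
We use the branching description of \eqref{sys}, due to Hawkes and Oakes \cite{HO}. Immigrants of each type arrive at rate $\mu$ on $[0,\infty)$. A point of type $j$ at time $v$ has children of type $i$ according to a Poisson process of intensity $N^{-1}\theta_{ij}\phi(\cdot-v)$. An immigrant and its descendants form a \emph{cluster}, and $Z^i$ counts all points of type $i$. The types $i\le K$ are called \emph{observed}, and the others \emph{hidden}.

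\subsection{Main goal}
We want to find how accurately $p$ can be estimated when the observation is long, and to prove a central limit theorem at that accuracy. The rate \eqref{old} stops improving at $K^{-1/2}$. Counting the edges between observed individuals, if they were known, would give $K^{-1}$. We shall see that neither is the true limit, because the data also reflect the edges between hidden individuals.

\subsection{Notations}
Limits are taken along a sequence of triples $(N,K,t)$ with $K\le N$ and $K\to\infty$. We write $[K]=\{1,\dots,K\}$, and $\Et$, $\Vart$ for the mean and variance given $\theta$. An event holds \emph{with high probability} if its probability tends to $1$. Constants $C$ depend on $(\mu,\phi,p)$ only. For a function $v$ of the frequency $\omega\in\R$, we set
\[
\langle v\rangle=\frac1{\sqrt{2\pi}}\int v(\omega)e^{-\omega^2/2}d\omega,\qquad\|v\|_*=\langle|v|^2\rangle^{1/2}.
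\]
Finally,
\[
\e=\frac N{K\sqrt t},\qquad r=\e+\frac1N,\qquad r_0=\frac1{K\sqrt N},\qquad\bar\theta=\frac1{N^2}\sum_{i,j\le N}\theta_{ij}.
\]

\section{Main result}

\subsection{Main result}
For an interval $J$ of length $\tau$, let $\hat m^J_i=Z^i(J)/\tau$. For $i\ne j$, let
\[
Y^J_{ij}(f)=\frac N\tau\iint_{J^2}f(u-v)\,(dZ^i_u-\hat m^J_i\,du)(dZ^j_v-\hat m^J_j\,dv).
\]
We drop the superscript when $J=(t,2t]$. Three estimators are built in turn. Any of them is set to $0$ when its definition makes no sense.

\emph{The first estimator} targets the observed edges. Let $n_K=\lceil\log K\rceil$, $\tau_K=t/n_K$, $J_l=((2l-1)\tau_K,2l\tau_K]$ and $f_+(u)=e^{-u}\one_{\{u>0\}}$. For $i\ne j$ in $[K]$, let $M_{ij}$ be a median of $Y_{ij}^{J_l}(f_+)$, $1\le l\le n_K$. Put $\hat\theta_{ij}=1$ if $M_{ij}>\frac12(\max M+\min M)$, and $\hat\theta_{ij}=0$ otherwise. Let $\tilde p$ be the average of the $\hat\theta_{ij}$, and for $c\in\{0,1\}$ let
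\[
\hat\cP_c=\{(i,j)\in[K]^2:\ i\neq j,\ \hat\theta_{ij}=c,\ \hat\theta_{ji}=0\}.
\]

\emph{The second estimator} is a pair of averaged cross-spectra. With $\Delta=r^{-2/3}$ and $e_\omega(u)=e^{-\ii\omega u}\one_{\{|u|\le\Delta\}}$, let
\[
\hat F_c(\omega)=\frac{\sum_{(i,j)\in\hat\cP_c}Y_{ij}(e_\omega)}{\sum_{(i,j)\in\hat\cP_c}\hat m_j},\qquad\hat z=\hat F_1-\hat F_0 .
\]
The function $\hat F_0$ is real, because $\hat\cP_0$ is symmetric. Let $\tilde z(\omega)$ be the projection of $\hat z(\omega)$ onto the closed disc of centre $0$ and radius $\frac12(\hat z(0)+1/\tilde p)$.

\emph{The third estimator} is a least squares fit. For $\vartheta=(\rho,\beta_1,\beta_2)\in\R^3$ and $w\in\mathbb C$, put
\[
\Psi(\vartheta;w)=2\beta_1\re\frac{(\rho w)^2}{1-\rho w}+\beta_2\Big|\frac{\rho w}{1-\rho w}\Big|^2 .
\]
Let $\hat\vartheta=(\hat\rho,\hat\beta_1,\hat\beta_2)$ minimize $\|\hat F_0-\Psi(\vartheta;\tilde z)\|_*$ over the ball $|\vartheta-(\tilde p,1,1)|\le K^{-1/2}$.

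To describe the bias and variance of $\hat\rho$, let $z(\omega)=\int e^{-\ii\omega u}\phi(u)du$, $\alpha=1/p-1$, and
\begin{gather*}
x=pz,\qquad D=|1-x|^2,\qquad g=\frac{x^2}{1-x},\qquad G=2\re g,\qquad h=\frac{|x|^2}D,\\
\kappa=\frac p{(1-x)D}-p,\qquad B=2g+\Lambda p\,\bar g+h+\alpha x|x|^2,\qquad B_0=-\alpha|x|^2(1+2\re x).
\end{gather*}
By Lemma \ref{ident}, there is a unique real linear combination $\psi$ of $G/D$, $G$ and $h$ such that $\langle\psi G/D\rangle=p$ and $\langle\psi G\rangle=\langle\psi h\rangle=0$. Define
\begin{gather*}
b=\Big\langle\psi\Big(B_0-\frac2p\re(\kappa B)\Big)\Big\rangle,\\
\sigma^2=\int\psi^2\Big(\frac{2(1+2\re\kappa)^2}{(1-p)^2}+\frac{4|\kappa|^2}{p(1-p)}\Big)e^{-\omega^2}d\omega\in(0,\infty).
\end{gather*}
Let $\hat b$ and $\hat\sigma$ be given by the same formulas with $(\tilde p,\hat z(0),\tilde z)$ in place of $(p,\Lambda,z)$. Our estimator of $p$ is
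\[
\hat p=\hat\rho-\hat b/N .
\]

\begin{theorem}\label{main}
Assume \eqref{H}, $K\to\infty$ and $t/(N^2\log K)\to\infty$.

(i) We have
\[
\hat p-p=\OP\Big(\frac N{K\sqrt t}+\frac1N+\frac1{K\sqrt N}\Big).
\]

(ii) Suppose also that the third term is negligible, that is,
\begin{equation}\label{R}
\frac{K^2}N+\frac{N^3}t\longrightarrow\infty .
\end{equation}
Then
\[
\Big(\frac{\sigma^2N^2}{K^2t}+\frac{p(1-p)}{N^2}\Big)^{-1/2}(\hat p-p)\stackrel d\longrightarrow\mathcal N(0,1).
\]
The same holds with $(\hat\sigma,\tilde p)$ instead of $(\sigma,p)$ in the normalization.
\end{theorem}

\begin{cor}\label{eff}
Under the assumptions of Theorem \ref{main}, if $K^2/N\to\infty$ and $tK^2/N^4\to\infty$, then
\[
N(\hat p-\bar\theta)\stackrel\PP\longrightarrow0\qquad\text{and}\qquad N(\hat p-p)\stackrel d\longrightarrow\mathcal N\big(0,p(1-p)\big).
\]
\end{cor}

The variance in Corollary \ref{eff} is the Cram\'er--Rao bound for a statistician who is given the entire matrix $\theta$. The next theorem shows that the rate in Theorem \ref{main}-(ii) is always the best possible, even when $\phi$ is known.

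\begin{theorem}\label{lower}
Assume \eqref{H}, \eqref{R}, $K\to\infty$ and $t/N^2\to\infty$. For every positive sequence $\delta_0=o\big(\frac N{K\sqrt t}+\frac1N\big)$, there are $(\mu',p')\to(\mu,p)$ with $p'\ge p+\delta_0$ such that the total variation distance between the laws of the data under $(\mu,\phi,p)$ and $(\mu',\phi,p')$ tends to $0$. Hence every estimator errs by at least $\delta_0/2$, with probability at least $\frac12-o(1)$, under one of these two parameters.
\end{theorem}

\begin{remark}
The bound in Theorem \ref{main}-(i) is $O(1/K)$, the square of the best rate that \eqref{old} can give, and it is $o(1/K)$ when $K=o(N)$. For $K=N^{3/4}$ and $t=N^3$, for example, the error drops from $N^{-3/8}$ at best to $N^{-1}$. We do not need $Ne^{-cK}\to0$, nor a limit for $K/N$, nor that one of the two variances dominates. When $\sqrt N\ll K\ll N/\sqrt{\log N}$, the two theorems show that $N^4/K^2$ is the exact order of the time needed to reach the rate $1/N$.
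\end{remark}

\begin{remark}
The last sentence of Theorem \ref{main} gives asymptotic confidence intervals. All bounds in its proof are locally uniform in $(\mu,p)$, and $\psi,\kappa$ depend continuously on $p$ in the uniform norm. So the theorem also holds along the sequences $(\mu',p')$ of Theorem \ref{lower}, and the rate is optimal in the local minimax sense.
\end{remark}

\begin{remark}
We prove nothing for $t=O(N^2\log K)$ beyond the lower bound, and we do not claim that the constant $\sigma^2$ is minimal. When \eqref{R} fails, we do not know the optimal rate. In that case one may still apply (ii) with a shorter time $t'=o(N^3)$.
\end{remark}

\subsection{Heuristics for the three estimators}
After normalization, the cross-spectrum of $Z^i$ and $Z^j$ is close to
\[
\theta_{ij}z+\theta_{ji}\bar z+\sum_{k+l\ge2}(pz)^k(p\bar z)^l .
\]
The term $(k,l)$ comes from a common ancestor, $k$ generations above a point of type $i$ and $l$ generations above a point of type $j$. The noise on one pair is of order $N/\sqrt t$, so the observed edges can be read off. Comparing linked and unlinked pairs then gives $z$, and the unlinked pairs give $G+h$, a known function of $pz$.

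Solving for $p$ directly would leave an error of order $(NK)^{-1/2}$, caused by the degrees of the observed individuals. To first order, however, these degrees only affect the end edges of a path. They change the amplitudes of $G$ and $h$, whereas each inner edge contributes the global density $\bar\theta$. Leaving the amplitudes $\beta_1,\beta_2$ free removes this error.

\subsection{Plan of the paper}
Section \ref{prel} collects estimates given the graph, and Section \ref{matrix} deals with the graph itself. The first two estimators are studied in Section \ref{first} and the third in Section \ref{third}. Both theorems are proved in Section \ref{final}. The appendices contain three technical proofs.

\section{Preliminaries}\label{prel}

\subsection{Some notations}
Let $A=\theta/N$, $Q=(\Id-\Lambda A)^{-1}$, $m=\mu Q\one$ and $m_*=\mu/(1-\Lambda p)$, where $\one=(1,\dots,1)^T$. Let $I_K$ be the projection onto the first $K$ coordinates. Define $\cP_c$ as $\hat\cP_c$, with $\theta$ in place of $\hat\theta$, and put $\pi_0=(1-p)^2$, $\pi_1=p(1-p)$. Let $\Omega_{N,K}$ be the event on which
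\begin{itemize}
\item all row and column sums of $A$ are within $N^{-1/4}$ of $p$;
\item all entries of $NA^2$, and the off-diagonal entries of $NAA^T$, are within $N^{-1/4}$ of $p^2$;
\item $|\cP_c|/K^2$ is within $K^{-1/2}$ of $\pi_c$, for $c=0,1$.
\end{itemize}
By the inequalities of Hoeffding and Chebyshev, $\PP(\Omega_{N,K})\to1$. Put $a=(1+\Lambda p)/2<1$. On $\Omega_{N,K}$, for large $N$,
\begin{equation}\label{sums}
\text{all row and column sums of $A$ are at most $a/\Lambda$.}
\end{equation}
This gives $A^n(i,j)\le N^{-1}(a/\Lambda)^{n-1}$ for $n\ge1$, and shows that $Q$ is bounded on $\ell^2$ and on $\ell^\infty$. Applying $\Id-\Lambda A$ to both sides, one checks that
\begin{equation}\label{mm}
m-m_*\one=\Lambda m_*Q(A\one-p\one).
\end{equation}
In particular $\max_i|m_i-m_*|\le CN^{-1/4}$ on $\Omega_{N,K}$.

\subsection{Some auxiliary processes}
Fix $\theta\in\Omega_{N,K}$. Adding immigrants on $(-\infty,0)$ turns $Z$ into a stationary process $Z^\circ$ with mean rates $m_i$. Its clusters $\cC$ form a Poisson process, whose intensity measure we call $\nu$. Let $U$ be the centred version of $Z^\circ$, seen as a random measure on $[K]\times\R$. For $k\geq2$, the joint cumulant of $U(f_1),\dots,U(f_k)$ is $\int\prod_l\cC(f_l)\,\nu(d\cC)$, where $\cC(f)=\sum_{\sx\in\cC}f(\sx)$.

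Sort the pairs of points of a cluster according to their last common ancestor, as in \cite{H,PSCR}. This shows that the covariance operator $\Sigma$ of $U$ is $\diag(m)$ plus the operator with kernel $N^{-1}\Gamma_{ij}(u-v)$, where
\begin{equation}\label{Gam}
\Gamma_{ij}=\sum_{k+l\ge1}N\big(A^k\diag(m)(A^T)^l\big)_{ij}\;\phi^{*k}*\check\phi^{*l},\qquad\check\phi(u)=\phi(-u).
\end{equation}
The coefficient of index $(k,l)$ is at most $C(a/\Lambda)^{k+l}$, and $\int u^2\phi^{*n}\le Cn^2\Lambda^n$. With Schur's test on $L^2([K]\times\R)$, we get
\begin{equation}\label{Gb}
\int(1+u^2)\Gamma_{ij}(u)\,du\le C,\qquad\|\Sigma-m_*\Id\|\le C\Big(\frac KN+N^{-1/4}\Big).
\end{equation}
For a bounded real kernel $R$ with bounded support, let $\cQ(R)=\iint R\,dU\,dU$, and let $R^T(\sx,\sx')=R(\sx',\sx)$. Expressing fourth moments through cumulants gives
\begin{equation}\label{var}
\Vart\cQ(R)=\big(R,(\Sigma\otimes\Sigma)(R+R^T)\big)_{L^2}+\int\Big(\sum_{\sx,\sx'\in\cC}R(\sx,\sx')\Big)^2\nu(d\cC).
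\end{equation}

\begin{lemma}\label{basic}
Let $\theta\in\Omega_{N,K}$, let $\cK\subset[K]$, and let $J$ be an interval of length $\tau\ge1$. In (iii) and (iv), $f$ is bounded and integrable, and $Y$ is computed from $Z^\circ$.

(i) For every $k\geq0$, $\int\cC(\cK\times J)|\cC|^k\,\nu(d\cC)\le C_k|\cK|\tau$. In particular, if $R$ is supported in $(\cK\times J)^2$, the last term of \eqref{var} is at most $C|\cK|\tau\|R\|_\infty^2$.

(ii) The probability that some immigrant born before time $u$ has a descendant of observed type after time $u+\tau$ is at most $CK/\tau$.

(iii) For $i\ne j$, $\big|\Et Y^J_{ij}(f)-\int f\Gamma_{ij}\big|\le C(\|f\|_1+\|f\|_\infty)/\tau$.

(iv) For every set $\cP$ of pairs of distinct elements of $\cK$,
\[
\Vart\sum_{(i,j)\in\cP}Y^J_{ij}(f)\le\frac{CN^2}\tau\big(|\cK|^2\|f\|_2^2+|\cK|\,\|f\|_\infty^2\big).
\]
\end{lemma}

This lemma is proved in Appendix \ref{appA}.

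\section{Some limit theorems for the random matrix}\label{matrix}

\subsection{First estimator}

\begin{lemma}\label{gap}
There is a constant $c_*$ such that, uniformly over $\theta\in\Omega_{N,K}$ and $i\ne j$,
\[
\int f_+\Gamma_{ij}=c_*+\theta_{ij}\,m_*\int f_+\phi+o(1).
\]
\end{lemma}

\begin{proof}
In \eqref{Gam}, the term $(1,0)$ contributes $\theta_{ij}m_j\int f_+\phi$, and the term $(0,1)$ contributes $0$. Fix $(k,l)$ with $k+l\ge2$. We may replace $\diag(m)$ by $m_*\Id$ at the cost of a factor $1+o(1)$, since all entries are nonnegative. The product $A^k(A^T)^l$ either equals $AA^T$ or contains $A^2$ or $(A^T)^2$. By the definition of $\Omega_{N,K}$, the coefficient therefore tends to $m_*p^{k+l}$ uniformly. We conclude by dominated convergence.
\end{proof}

\subsection{Second estimator}
Write $[\,\cdot\,]_c$ for the average over $(i,j)\in\cP_c$. Given the graph, the target of $\hat F_c$ is
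\[
F_c(\omega)=\frac1{[m_j]_c}\Big[\int e^{-\ii\omega u}\Gamma_{ij}(u)\,du\Big]_c .
\]
Let $\vartheta_0=(p,1,1)$, $F=\Psi(\vartheta_0;z)$ and $\dot F=\partial_\rho\Psi(\vartheta_0;z)$. Then
\[
F=G+h=\sum_{k+l\ge2}x^k\bar x^l,\qquad p\dot F=\sum_{k+l\ge2}(k+l)x^k\bar x^l .
\]

\begin{theorem}\label{graph}
There are real random variables $\eta_1,\eta_2=\OP((NK)^{-1/2})$, depending neither on $c$ nor on $\omega$, such that, uniformly in $\omega$,
\[
F_c=cz+F+(\bar\theta-p)\dot F+\eta_1G+\eta_2h+\frac1N\Big(B_0+\frac cpB\Big)+\OP(r_0).
\]
\end{theorem}

The proof rests on an expansion of subgraph counts. Let $H$ be a directed forest with $v$ vertices, $e$ edges and at most two components, in which two distinct non-adjacent vertices $\ri,\rj$ are called \emph{terminals}. A \emph{labelling} $\iota$ sends the terminals to distinct elements of $[K]$, and the other vertices to arbitrary elements of $[N]$. We write $\av$ for the average over all labellings. With $\xi_{ij}=\theta_{ij}/p-1$, put
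\[
\theta_\iota=\prod_{u\to u'}\theta_{\iota(u')\iota(u)},\qquad\ell_\iota=\sum_{u\to u'}\xi_{\iota(u')\iota(u)},\qquad w_\iota=\pi_c^{-1}\one_{\{(\iota(\ri),\iota(\rj))\in\cP_c\}},
\]
where $u\to u'$ runs over the edges of $H$. Let
\[
V_\iota=w_\iota(p^{-e}\theta_\iota-1)-\ell_\iota,\qquad\text{so that}\qquad\E V_\iota=\E[w_\iota p^{-e}\theta_\iota]-1 .
\]
For each pair of vertices other than $\{\ri,\rj\}$, take a labelling that identifies this pair and nothing else. Let $b_c(H)$ be the sum of the corresponding values of $\E V_\iota$.

\begin{lemma}\label{forest}
For $N$ large and $v\le\log^2N$, we have $\E|\av V_\iota-b_c(H)/N|\le Cv^5r_0$.
\end{lemma}

This lemma is proved in Appendix \ref{appB}.

\begin{proof}[Proof of Theorem \ref{graph}]
{\bf Step 1.} Let $t_{ij}(H)$ be the average of $\theta_\iota$ over the labellings that send $(\ri,\rj)$ to $(i,j)$. Let $H_{k,l,n}$ be the tree made of a directed path of length $n$, from the end of which start a path of length $k$ to $\ri$ and a path of length $l$ to $\rj$. Let $H_n$ be a directed path of length $n$ ending at $\rj$, together with the isolated vertex $\ri$. Since $m=\mu\sum_n\Lambda^nA^n\one$, formula \eqref{Gam} gives
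\begin{equation}\label{ratio}
F_c=cz+\frac{\sum_{k+l\ge2}\sum_{n\ge0}z^k\bar z^l\Lambda^n\,[t_{ij}(H_{k,l,n})]_c}{\sum_{n\ge0}\Lambda^n\,[t_{ij}(H_n)]_c}.
\end{equation}
On $\Omega_{N,K}$, a term with $e$ edges is bounded by $Ca^e$. So the forests with more than $\log^2N$ vertices contribute $o(r_0)$. For the others, we use the identity
\[
p^{-e}[t_{ij}(H)]_c=1+\frac{\av\ell_\iota+\av V_\iota}{\av w_\iota}.
\]
Here $\av w_\iota=1+\OP(1/K)$ does not depend on $H$. Moreover $\E|\av\ell_\iota|\le Cv(NK)^{-1/2}$ and $|b_c(H)|\le Cv^2$. The weights are summable against any power of $v$, because $|x|\le\Lambda p<1$. By Lemma \ref{forest}, we may thus replace $[t_{ij}(H)]_c$ by
\[
p^e\big(1+\av\ell_\iota+b_c(H)/N\big)
\]
in both sums of \eqref{ratio}, with an error $\OP(r_0)$ that is uniform in $\omega$. We also multiply both sums by $1-\Lambda p$, so that their leading terms are $F$ and $1$.

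{\bf Step 2.} An edge of $H$ contributes $\bar\theta/p-1$ to $\av\ell_\iota$, unless it touches a terminal. In that case it contributes the mean of $\xi$ over the observed rows, or over the observed columns, according to its direction. These three means are $\OP((NK)^{-1/2})$. In $H_{k,l,n}$, the numbers of edges entering and leaving terminals depend only on $n$ and on whether $kl=0$. Hence
\[
\av\ell_\iota=(k+l)(\bar\theta/p-1)+(\text{a term depending only on $n$ and on $\one_{\{kl=0\}}$}).
\]
The sum of $x^k\bar x^l$ over $k+l\ge2$ is $G$ when restricted to $kl=0$, and $h$ when restricted to $kl\neq0$. So the terms $\av\ell_\iota$ add to the numerator $(\bar\theta-p)\dot F$ and real multiples of $G$ and $h$, whose coefficients are $\OP((NK)^{-1/2})$ and do not depend on $c$.

{\bf Step 3.} We compute $b_c(H_{k,l,n})$. The mean $\E[w_\iota p^{-e}\theta_\iota]$ equals $1$, except for the following factors.
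\begin{itemize}
\item A factor $c/p$ appears if an edge is sent onto $\rj\to\ri$. This happens when the parent of $\ri$ is identified with $\rj$, or a child of $\rj$ with $\ri$.
\item A factor $0$ appears if an edge is sent onto $\ri\to\rj$, in the two symmetric situations.
\item A factor $1/p=1+\alpha$ appears if two edges merge. No two edges have the same head, so this happens exactly when two siblings are identified.
\end{itemize}
Two factors occur together only for the siblings in the cases $(k,l)=(2,1)$ and $(1,2)$. Therefore
\begin{align*}
b_c(H_{k,l,n})={}&\Big(\frac cp-1\Big)\big(\one_{\{k+n\ge1\}}+\one_{\{l=0\}}+\alpha\one_{\{(k,l)=(2,1)\}}\big)\\
&-\big(\one_{\{l+n\ge1\}}+\one_{\{k=0\}}+\alpha\one_{\{(k,l)=(1,2)\}}\big)+\alpha\one_{\{kl\ge2\}}.
\end{align*}
Summing against $(1-\Lambda p)(\Lambda p)^nx^k\bar x^l$, we obtain
\[
\Big(\frac cp-1\Big)B-\bar B+\alpha(h-|x|^2)=B_0+\frac cpB-(2+\Lambda p)G+(\alpha-2)h .
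\]
After division by $N$, the last two terms are absorbed in $\eta_1G+\eta_2h$.

{\bf Step 4.} In the same way, $b_c(H_n)=-\one_{\{n\ge1\}}$. So the denominator is $1+\eta+\OP(r_0)$, where $\eta=\OP((NK)^{-1/2})$ is real and does not depend on $c$. As $1/(NK)\le r_0$, dividing by it only adds $-\eta(G+h)+\OP(r_0)$.
\end{proof}

\section{Limit theorems for the first and second estimators}\label{first}

In this section and the next, we work under the assumptions of Theorem \ref{main}-(i).

\begin{prop}\label{recov}
With high probability, $\hat\theta_{ij}=\theta_{ij}$ for all $i\ne j$ in $[K]$. In particular, $\tilde p-p=\OP(1/K)$.
\end{prop}

\begin{proof}
Fix $\theta\in\Omega_{N,K}$. In the window $J_l$, keep only the points whose immigrant was born in $((2l-2)\tau_K,2l\tau_K]$. The windows then become independent. We apply Lemma \ref{basic}-(ii) to $Z$ and to independent copies of $Z^\circ$. Up to an error $Cn_KK/\tau_K\to0$ in total variation, we may thus assume that the windows come from independent stationary processes.

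Let $\eta=\frac15m_*\int f_+\phi>0$. Lemma \ref{basic}-(iv) with $\cK=\{i,j\}$ gives $\Vart Y^{J_l}_{ij}(f_+)\le CN^2/\tau_K\to0$. By Lemmas \ref{basic}-(iii) and \ref{gap}, the variable $Y^{J_l}_{ij}(f_+)$ is therefore within $\eta$ of $c_*+5\eta\theta_{ij}$, except with a probability at most $\varrho$, where $\varrho\to0$ uniformly. The median $M_{ij}$ fails to be so with probability at most $(4\varrho)^{n_K/2}$, which is eventually below $K^{-3}$. If no median fails, the threshold is within $\eta$ of $c_*+5\eta/2$, and all pairs are classified correctly.
\end{proof}

By Proposition \ref{recov} and Lemma \ref{basic}-(ii), we may from now on replace $\hat\cP_c$ by $\cP_c$, and $Z$ by $Z^\circ$ on $(t,2t]$. With high probability, this changes none of the statistics. Define
\[
X_c(f)=\frac{\sum_{(i,j)\in\cP_c}(Y_{ij}-\Et Y_{ij})(f\one_{[-\Delta,\Delta]})}{\sum_{(i,j)\in\cP_c}m_j},\qquad\zeta_c(\omega)=X_c(e_\omega).
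\]
On $\Omega_{N,K}$, Lemma \ref{basic}-(iv) gives
\begin{equation}\label{Xvar}
\Et|X_c(f)|^2\le C\e^2\big(\|f\|_2^2+\|f\|_\infty^2/K\big).
\end{equation}

\begin{lemma}\label{second}
We have $\|\zeta_c\|_*=\OP(r^{2/3})$, $\|\hat F_c-F_c-\zeta_c\|_*=\oP(r)$, and $\hat z(0)\to\Lambda$ in probability.
\end{lemma}

\begin{proof}
By \eqref{Xvar}, $\Et|\zeta_c(\omega)|^2\le C\e^2\Delta\le Cr^{4/3}$ for every $\omega$. By Lemma \ref{basic}-(iii) and \eqref{Gb},
\[
\Big|\Et Y_{ij}(e_\omega)-\int e^{-\ii\omega u}\Gamma_{ij}(u)\,du\Big|\le C\Big(\frac1{\Delta^2}+\frac\Delta t\Big)=o(r).
\]
Since $\Sigma$ is bounded, $\Vart\sum_{\cP_c}\hat m_j\le CK^3/t$. The relative error of the denominator of $\hat F_c$ is thus $\OP((Kt)^{-1/2})=\oP(\e)$. The first two claims follow. For the third, use the same bounds at $\omega=0$ together with Theorem \ref{graph}.
\end{proof}

\begin{theorem}\label{noise}
Let $f_0,f_1$ be real, bounded and square integrable, with $f_0$ even. Suppose that $K/N\to0$. Then, given any sequence of graphs in $\Omega_{N,K}$,
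\[
\frac{X_0(f_0)+X_1(f_1)}\e\stackrel d\longrightarrow\mathcal N\Big(0,\frac{2\|f_0\|_2^2}{\pi_0}+\frac{\|f_1\|_2^2}{\pi_1}\Big).
\]
\end{theorem}

\begin{proof}
{\bf Step 1.} By \eqref{Xvar} and $K\to\infty$, it is enough to treat functions supported in a fixed interval $[-L,L]$. Let $J=(t,2t]$, and define a kernel on $([K]\times J)^2$ by
\[
R\big((i,u),(j,v)\big)=\frac{K^2f_c(u-v)}{|\cP_c|\,[m_j]_c}\quad\text{if }(i,j)\in\cP_c,\ c\in\{0,1\},
\]
and by $0$ for the other pairs. It is bounded. The empirical centring in $Y_{ij}$ modifies this kernel by $O(1/t)$ uniformly (see Appendix \ref{appA}). By \eqref{var}, the modification has variance $O(K^2)$. It therefore suffices to study $(\cQ(R)-\Et\cQ(R))/(K\sqrt t)$.

{\bf Step 2.} By \eqref{Gb}, \eqref{var} and Lemma \ref{basic}-(i),
\[
\Vart\cQ(R)=m_*^2(R,R+R^T)_{L^2}+o(K^2t)+O(Kt).
\]
We have $R^T=R$ on the pairs of $\cP_0$, and $R^T=0$ on those of $\cP_1$. So $\Vart\cQ(R)/(K^2t)$ tends to the announced variance.

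{\bf Step 3.} Let $k\ge3$. By the formula of Leonov and Shiryaev \cite{LS}, the $k$-th cumulant of $\cQ(R)$ is a finite sum over partitions of the $2k$ arguments of $R^{\otimes k}$. The partitions that occur have no singleton and connect the $k$ factors. In the term of a given partition, the arguments in each block are summed over the points of one cluster, and these clusters are integrated separately against $\nu$.

There are at most $k$ blocks. Choose a rooted spanning tree of the graph in which each factor $R$ joins the blocks of its two arguments, and bound the unused factors by $\|R\|_\infty$. We integrate out the blocks, starting from the leaves. A block other than the root has an argument of observed type within time $L$ of a given point of its parent. By Lemma \ref{basic}-(i), it contributes at most $C_kKL$. The root contributes at most $C_kKt$. The normalized cumulant is thus $O(K^kt/(K\sqrt t)^k)=O(t^{1-k/2})$, which tends to $0$. The method of moments concludes the proof.
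\end{proof}

\section{Limit theorem for the third estimator}\label{third}

We first check that $\rho$ remains identifiable when the two amplitudes are free. This requires no condition on $\phi$ beyond \eqref{H}.

\begin{lemma}\label{ident}
The functions $G/D$, $G$ and $h$ are linearly independent, and $p\dot F=G/D+G+2h$.
\end{lemma}

\begin{proof}
Put $s=|x|^2$, so that $2\re x=1+s-D$. From $F=1/D-1-2\re x$ we find
\[
G=\frac{(1-D)^2-s(1+D)}D,\qquad p\dot F=\frac{(1-D)^2(1+D)-s(1+D^2)}{D^2},
\]
and the identity follows.

We claim that $G(\omega_0)=0$ for some $\omega_0$ with $x(\omega_0)\ne0$. Suppose not. The function $g$ is the Fourier transform of $\sum_{n\ge2}p^n\phi^{*n}$. It extends continuously to $\{\operatorname{Im}\omega\le0\}$, is holomorphic inside, and vanishes at infinity. The image $O$ of the open half-plane is bounded, open and connected, and $\partial O\subset g(\R)\cup\{0\}$. By our supposition, $\partial O$ misses the two half-lines $\pm\ii(0,\infty)$. These are connected and unbounded, so $O$ misses them too. Being open, $O$ also misses $0$. Since $g(-\ii)>0$, the set $O$ lies in the right half-plane, whence $G\ge0$ on $\R$.

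On the other hand, $g$ is the product of $x$ and $x/(1-x)$, which are Fourier transforms of square integrable functions supported in $[0,\infty)$. Plancherel's formula gives $\int g\,d\omega=0$. As $G$ is continuous and $G(0)>0$, this is a contradiction, and the claim holds.

Now let $(c_0/D+c_1)G=c_2h$. Evaluating at $\omega_0$ gives $c_2=0$. Then $c_0/D+c_1=0$ near $\omega=0$. But $D(\omega)>D(0)$ for $\omega\neq0$, so $c_0=c_1=0$.
\end{proof}

For $v_0$ real and $v_1$ complex, set $\mathcal L(v_0,v_1)=\langle\psi\,(v_0-2\re(\kappa(v_1-v_0)))\rangle$.

\begin{prop}\label{lsq}
We have $\hat\rho-p=\mathcal L(\hat F_0-F,\hat F_1-F-z)+\oP(r)$. Moreover, $(\hat b,\hat\sigma)\to(b,\sigma)$ in probability.
\end{prop}

\begin{proof}
Let $d=\|\hat F_0-F\|_*+\|\hat z-z\|_*$. By Theorem \ref{graph} and Lemma \ref{second}, $d=\OP(r^{2/3}+(NK)^{-1/2})$. Hence $d^2=\oP(r)$. Since $r\le C/K$, we also have $d=\oP(K^{-1/2})$. The statements below hold with high probability.

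The radius used to define $\tilde z$ tends to $(\Lambda+1/p)/2$, which lies strictly between $\sup|z|=\Lambda$ and $1/p$. So, pointwise,
\[
|\tilde z-z|\le|\hat z-z|,\qquad|\tilde z-\hat z|\le C|\hat z-z|^2 .
\]
For the same reason, $\Psi$ is only evaluated on a fixed compact convex set on which it is smooth.

The point $\vartheta_0$ is at distance $\OP(1/K)$ from the centre of the ball over which we minimize. By minimality, $\|\hat F_0-\Psi(\hat\vartheta;\tilde z)\|_*\le Cd$, and therefore $\|\Psi(\hat\vartheta;z)-\Psi(\vartheta_0;z)\|_*\le Cd$. The components of $\nabla_\vartheta\Psi(\vartheta_0;z)=(\dot F,G,h)$ are linearly independent by Lemma \ref{ident}, and $\hat\vartheta\to\vartheta_0$. It follows that $|\hat\vartheta-\vartheta_0|\le Cd$. In particular $\hat\vartheta$ is interior to the ball, so that
\[
\big\langle\nabla_\vartheta\Psi(\hat\vartheta;\tilde z)\,\big(\hat F_0-\Psi(\hat\vartheta;\tilde z)\big)\big\rangle=0 .
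\]
By the Cauchy--Schwarz inequality, replacing the gradient by $(\dot F,G,h)$ costs $O(d^2)$. As $\psi$ is a combination of these three functions, $\langle\psi(\hat F_0-\Psi(\hat\vartheta;\tilde z))\rangle=O(d^2)$. Taylor's formula gives
\begin{align*}
\Psi(\hat\vartheta;\tilde z)={}&F+(\hat\rho-p)\dot F+(\hat\beta_1-1)G+(\hat\beta_2-1)h\\
&+2\re(\kappa(\hat z-z))+O(d^2+|\hat z-z|^2).
\end{align*}
Since $\langle\psi\dot F\rangle=1$ and $\langle\psi G\rangle=\langle\psi h\rangle=0$, the expansion of $\hat\rho$ follows.

Finally, $b$ and $\sigma$ are continuous functions of finitely many Gaussian integrals of smooth functions of $(p,\Lambda,z(\omega))$, because the Gram matrix that defines $\psi$ is invertible. The plug-in integrals converge, since $\|\tilde z-z\|_*\to0$ in probability.
\end{proof}

\section{Proof of the main results}\label{final}

\subsection{The central limit theorem}

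\begin{proof}[Proof of Theorem \ref{main} and Corollary \ref{eff}]
We insert Theorem \ref{graph} and Lemma \ref{second} into Proposition \ref{lsq}. The terms $\eta_1G+\eta_2h$ cancel in $\hat F_1-\hat F_0$ and are orthogonal to $\psi$. Also $\mathcal L(B_0,B_0+B/p)=b$ and $(\hat b-b)/N=\oP(r)$. Hence
\begin{equation}\label{exp}
\hat p-p=(\bar\theta-p)+\mathcal L(\zeta_0,\zeta_1)+\oP(r)+\OP(r_0).
\end{equation}
Let $\chi_0=\psi(1+2\re\kappa)$, $\chi_1=-2\psi\kappa$ and $f_c(u)=\langle\chi_c(\omega)e^{-\ii\omega u}\rangle$. Since $\chi_c(-\omega)=\overline{\chi_c(\omega)}$, the functions $f_c$ are real. They are bounded, $f_0$ is even, and Plancherel's formula gives $\|f_c\|_2^2=\int|\chi_c|^2e^{-\omega^2}d\omega$. Thus
\[
\mathcal L(\zeta_0,\zeta_1)=X_0(f_0)+X_1(f_1),\qquad\frac{2\|f_0\|_2^2}{\pi_0}+\frac{\|f_1\|_2^2}{\pi_1}=\sigma^2 .
\]
By \eqref{Xvar}, $\mathcal L(\zeta_0,\zeta_1)=\OP(\e)$. Moreover $N(\bar\theta-p)\to\mathcal N(0,p(1-p))$ in law. Part (i) and the corollary now follow from \eqref{exp}.

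Condition \eqref{R} means that $r_0=o(r)$. To prove (ii), we may assume that $N\e$ has a limit in $[0,\infty]$. If this limit is $0$, only the term $\bar\theta-p$ matters. Otherwise $K/N=(N/\sqrt t)/(N\e)\to0$. By Theorem \ref{noise}, the conditional characteristic function of $\mathcal L(\zeta_0,\zeta_1)/\e$ given $\theta$ then tends in probability to that of $\mathcal N(0,\sigma^2)$. As $\bar\theta$ is a function of $\theta$, the first two terms of \eqref{exp} are, after normalization, asymptotically independent and Gaussian. This proves (ii). The studentized version follows from Propositions \ref{recov} and \ref{lsq}.
\end{proof}

\subsection{The lower bound}
The likelihood of the data is not explicit, because of the hidden individuals. We replace it by a comparison inequality for cluster processes. It is a point process analogue of the Charlier--Parseval bounds used in Poisson and compound Poisson approximation \cite{ZH,Ro}.

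Let $\mathbb X=[K]\times[0,2t]$, and let $\nu$ now be any finite measure on finite configurations of $\mathbb X$. Let $P_\nu$ be the law of the superposition of a Poisson process of configurations with intensity $\nu$. Let $\gamma_k$ be the density on $\mathbb X^k$ of the $\nu$-integral of the number of ordered $k$-tuples of distinct points.

\begin{lemma}\label{fock}
Let $\nu,\nu'$ be two such measures, with $\sum_k2^k(\|\gamma_k\|_1+\|\gamma'_k\|_1)/k!<\infty$. Suppose that both charge the one-point configurations with density at least $\mu_0>0$. Then, for every $k_0\geq1$,
\[
d_{TV}(P_\nu,P_{\nu'})\le\sum_{k=1}^{k_0}\frac{\|\gamma_k-\gamma_k'\|_2}{\sqrt{k!\,\mu_0^k}}+\sum_{k>k_0}\frac{2^k}{k!}\|\gamma_k-\gamma'_k\|_1 .
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be a function of configurations with $|\Phi|\le1$. For $v\in[0,1]$, let $\Xi_v$ have law $P_{(1-v)\nu+v\nu'}$. Differentiating the compound Poisson series gives
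\[
\frac d{dv}\E\Phi(\Xi_v)=\int\E[\Phi(\Xi_v+\cC)-\Phi(\Xi_v)]\,(\nu'-\nu)(d\cC).
\]
Let $\mathsf D_\sx\Phi(\Xi)=\Phi(\Xi+\delta_\sx)-\Phi(\Xi)$ and $T_k(\sx_1,\dots,\sx_k)=\E[\mathsf D_{\sx_1}\cdots\mathsf D_{\sx_k}\Phi(\Xi_v)]$, so that $|T_k|\le2^k$. We expand $\Phi(\Xi+\cC)=\prod_{\sx\in\cC}(1+\mathsf D_\sx)\Phi(\Xi)$ and obtain
\[
\frac d{dv}\E\Phi(\Xi_v)=\sum_{k\ge1}\frac1{k!}\int T_k\,(\gamma_k'-\gamma_k).
\]
By assumption $\Xi_v=\Pi+\Xi'$, where $\Pi$ is a Poisson process of intensity $\mu_0$, independent of $\Xi'$. The Fock space identity \cite[Theorem 1.1]{LP} states that a square integrable function $\Phi_0$ of $\Pi$ has variance $\sum_{k\ge1}\frac{\mu_0^k}{k!}\|\E\,\mathsf D^k\Phi_0(\Pi)\|_2^2$. Taking $\Phi_0=\E\Phi(\cdot+\Xi')$, we get $\|T_k\|_2^2\le k!/\mu_0^k$. We use this bound for $k\le k_0$ and $|T_k|\le2^k$ for $k>k_0$, and integrate over $v$.
\end{proof}

Each observed mean rate can be measured with an error of order $t^{-1/2}$, much less than the effect $1/N$ of a single edge. The two graphs must therefore be coupled so that these rates almost coincide. Primes denote quantities attached to $(\mu',\theta')$.

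\begin{prop}\label{coupling}
Let $s\ge2$ be a power of $2$ with $\sqrt N\le sK=o(N)$. Put $\delta=s/N$, $p'=p+\delta$ and $\mu'=\mu-\Lambda m_*\delta$. After passing to a subsequence, one can couple $\theta$ with a matrix $\theta'$ whose law is within $o(1)$, in total variation, of that of an i.i.d.\ Bernoulli($p'$) matrix, in such a way that the following holds. With $E=A'-A$ and $\mathsf c_j=\sum_l|E_{lj}|$,

(i) $E$ vanishes on $[K]^2$;

(ii) $\bar\delta:=\delta+\max_i\sum_j|E_{ij}|+\big(K^{-1}\sum_{j\le K}\mathsf c_j^2\big)^{1/2}=\OP(\delta)$;

(iii) $\|I_K(m'-m)\|_2=\OP(K\delta/N)$.
\end{prop}

This proposition is proved in Appendix \ref{appC}.

\begin{proof}[Proof of Theorem \ref{lower}]
{\bf Step 1.} We show that the infimum of the distance, over $p+\delta_0\le p'\le p+r$ and $|\mu'-\mu|\le\Lambda m_*r$, tends to $0$. For this we may pass to subsequences. If $N\e$ is bounded, then $\delta_0=o(1/N)$. The laws of the graph under $p$ and $p+\delta_0$ then merge in total variation, and we take $\mu'=\mu$.

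So assume that $N\e\to\infty$. Then $K/N\to0$, and \eqref{R} gives $r_0=o(\e)$, that is, $t=o(N^3)$. Let $s$ be the least power of $2$ that is at least $\max(2,N\delta_0,\sqrt N/K)$. Then $\delta=s/N=o(\e)=o(1/K)$, and Proposition \ref{coupling} applies. By convexity of the total variation distance, it suffices to show that the distance between the laws of the data given $\theta$ and given $\theta'$ tends to $0$ in probability. We may assume that both $A$ and $A'$ satisfy \eqref{sums}.

These laws are of the form $P_\nu$, $P_{\nu'}$, the configurations being the traces on $\mathbb X$ of the clusters born in $[0,2t]$. An immigrant is childless with probability at least $e^{-1}$, so we can take $\mu_0=\mu/3$ in Lemma \ref{fock}.

{\bf Step 2.} Sort the $k$-tuples of points of a cluster by their ancestral tree, as in \cite{JHR}. This gives
\[
\gamma_k\big((i_1,u_1),\dots,(i_k,u_k)\big)=\mu\sum_TW_T(i_1,\dots,i_k)\,\Phi_T(u_1,\dots,u_k).
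\]
The sum runs over finite rooted trees with $k$ distinct vertices marked $1,\dots,k$, among which are all the leaves. The factor $W_T$ is the product of $A(\text{child},\text{parent})$ over the edges, summed over the types of the unmarked vertices. The factor $\Phi_T$ is the product of $\phi(u_{\rm child}-u_{\rm parent})$, integrated over the nonnegative times of these vertices.

Let $e$ be the number of edges of $T$. For a fixed $a'\in(a,1)$, the sum $\sum_T(a')^e$ is the $k$-th factorial moment of the total size of a Poisson($a'$) Galton--Watson tree. This size has an exponential moment, so
\begin{equation}\label{trees}
\sum_T(1+e)a^e\le C^kk!\,.
\end{equation}

For each of the $e+1-k$ unmarked vertices, select one edge to a child. There remain $k-1$ edges. In $W_T$ we bound these by $1/N$, and sum over the types from the root downwards, using row sums. In $\Phi_T$ we take the lengths of the selected edges as integration variables. Contracting these edges leaves a tree on the marked vertices, with a translate of $\phi$ on each edge. With Minkowski's inequality, we get
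\begin{gather*}
W_T\le N^{1-k}(a/\Lambda)^{e+1-k},\\
\|\Phi_T\|_1\le2t\Lambda^e,\qquad\|\Phi_T\|_2\le\sqrt{2t}\,\|\phi\|_2^{k-1}\Lambda^{e+1-k}.
\end{gather*}
In particular, by \eqref{trees},
\begin{equation}\label{L1}
\|\gamma_k\|_1+\|\gamma'_k\|_1\le tN\,k!\,(CK/N)^k .
\end{equation}

{\bf Step 3.} The difference $|W_T-W'_T|$ is at most a sum of $e$ terms, in each of which one edge carries $|E|$ and the others carry $A$ or $A'$. There are three cases.
\begin{itemize}
\item If both ends of this edge are marked, the term vanishes by Proposition \ref{coupling}-(i).
\item If its parent is unmarked, we select this edge, and obtain a row sum of $|E|$.
\item If its parent has mark $l$ and its child is unmarked, we bound the edge selected by the child by $1/N$. The sum over the type of the child then gives $\mathsf c_{i_l}$.
\end{itemize}
Thus $|W_T-W_T'|\le eN^{1-k}(a/\Lambda)^{e-k}(\bar\delta+\sum_l\mathsf c_{i_l})$. Since $|\mu-\mu'|\le C\delta$, we deduce from \eqref{trees} that
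\begin{equation}\label{L2}
\|\gamma_k-\gamma_k'\|_2\le C^kk!\,K^{k/2}N^{1-k}\sqrt t\;\bar\delta .
\end{equation}
For $k=1$ we need a better bound. We have $\gamma_1(i,u)=m_i-\mu\sum_{n\ge1}(A^n\one)_i\int_u^\infty\phi^{*n}$. Moreover $|\mu(A^n\one)_i-\mu'(A'^n\one)_i|\le Cn(a/\Lambda)^n\bar\delta$ and $\int_u^\infty\phi^{*n}\le Cn\Lambda^n/(1+u)$. By Proposition \ref{coupling}-(ii) and (iii),
\[
\|\gamma_1-\gamma'_1\|_2\le\sqrt{2t}\,\|I_K(m'-m)\|_2+C\sqrt K\,\bar\delta=\OP(\delta/\e+\sqrt K\delta)=\oP(1).
\]

{\bf Step 4.} Apply Lemma \ref{fock} with $k_0=\lfloor\sqrt N\rfloor$. For $2\le k\le k_0$, the bounds on its terms given by \eqref{L2} have successive ratios at most $C\sqrt{k_0K}/N\to0$. Their sum is therefore at most $C\bar\delta K\sqrt t/N=\OP(\delta/\e)=\oP(1)$. By \eqref{L1}, the terms $k>k_0$ add up to at most $CtN(CK/N)^{k_0}$, which tends to $0$ because $t=o(N^3)$. This completes the proof.
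\end{proof}

\appendix

\section{Proof of Lemma \ref{basic}}\label{appA}

(i) By the Mecke formula, a cluster seen from one of its points of generation $n$ consists of an ancestral line of $n+1$ points, each carrying an independent cluster. By \eqref{sums}, the sizes of these clusters are dominated by the total size $S$ of a Poisson($a$) Galton--Watson tree. The lines that end in $\{i\}\times J$ have total mass $\mu\tau\Lambda^n(A^n\one)_i\le\mu\tau a^n$. So the integral is at most $\mu\tau|\cK|\sum_na^n(n+1)^k\E S^k$. The second claim follows by taking $k=3$.

(ii) The expected number of such descendants is
\[
\mu\sum_{i\le K}\sum_{n\ge1}(A^n\one)_i\int_\tau^\infty(v-\tau)\phi^{*n}(v)\,dv\le\frac{CK}\tau\sum_nn^2a^n .
\]

(iii) Let $\tilde f(u,v)$ be obtained from $f(u-v)$ by subtracting its mean over $u\in J$, and then the mean of the result over $v\in J$. Then $Y^J_{ij}(f)=\frac N\tau\iint_{J^2}\tilde f\,dU^i\,dU^j$, and
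\[
|\tilde f(u,v)-f(u-v)|\le\frac{3\|f\|_1}\tau,\qquad\|\tilde f\|_\infty\le4\|f\|_\infty,\qquad\|\tilde f\|^2_{L^2(J^2)}\le\tau\|f\|_2^2 .
\]
Hence $\Et Y^J_{ij}(f)=\int f(u)\Gamma_{ij}(u)(1-|u|/\tau)_+\,du+O(\|f\|_1/\tau)$, and we apply \eqref{Gb}.

(iv) We may assume that $f$ is real. Apply \eqref{var} to the kernel $\one_{\{(i,j)\in\cP\}}\tilde f(u,v)$, and use (i), the bounds on $\tilde f$, and $\|\Sigma\|\le C$. \qed

\section{Proof of Lemma \ref{forest}}\label{appB}

The number of \emph{repeats} in a list of labels is its length minus the number of distinct labels in it.

{\bf Step 1.} Let $\iota,\iota'$ be two labellings, with $s$ repeats among their $2v$ labels. The union of the two images of $H$ has $2v-s$ vertices and at most four components. It thus has at least $2v-s-4\ge2e-s-2$ distinct edges, so that $\E[\theta_\iota\theta_{\iota'}]\le Cp^{2e-s}$. Likewise, $\E\theta_\iota\le Cp^{e-s_1}$ if $\iota$ alone has $s_1$ repeats. Since $|V_\iota|\le C(v+p^{-e}\theta_\iota)$, we get
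\[
|\E V_\iota|\le Cp^{-s_1},\qquad|\operatorname{Cov}(V_\iota,V_{\iota'})|\le Cv^2p^{-s}.
\]

{\bf Step 2.} We show that this covariance vanishes when $s\le2$. If neither labelling is injective, their images are disjoint, and the two variables are independent. Otherwise, say that $\iota$ is injective, and write
\[
V_\iota=(w_\iota-1)\Big(\prod(1+\xi)-1\Big)+\Big(\prod(1+\xi)-1-\sum\xi\Big),
\]
where sums and products run over the labelled edges. The terminals are not adjacent, so the centred variable $w_\iota-1$ involves none of these edges. Hence $V_\iota$ is a linear combination of products of distinct variables $\xi_{ij}$, and each product involves at least three labels. In particular $\E V_\iota=0$. The two images share at most two labels. So each product contains a centred factor that is independent of its other factors and of $V_{\iota'}$, and the covariance is $0$.

{\bf Step 3.} Draw $\iota$ and $\iota'$ independently and uniformly, and reveal the four terminal labels first. Only two of these can repeat an earlier label, each with conditional probability at most $4/K$. Every other label does so with conditional probability at most $2v/N$. As $K\le N$, the probability of $s\ge3$ repeats is at most $C(2v)^{2s}K^{-2}N^{2-s}$. Therefore
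\[
\operatorname{Var}(\av V_\iota)\le\frac{Cv^2N^2}{K^2}\sum_{s\ge3}\Big(\frac{4v^2}{pN}\Big)^s\le Cv^8r_0^2 .
\]

{\bf Step 4.} It remains to compute the mean. Injective labellings contribute $0$. A uniform labelling identifies a given pair other than $\{\ri,\rj\}$, and nothing else, with probability $N^{-1}(1+O(v^2/N))$. It has $s_1\ge2$ repeats with probability at most $(v^2/N)^{s_1}$. By Step 1, $\E\av V_\iota=b_c(H)/N+O(v^4/N^2)$. Since $N^{-2}\le r_0$, the lemma follows. \qed

\section{Proof of Proposition \ref{coupling}}\label{appC}

We use two known results. First, if $\pi$ stays in a compact subset of $(0,1)$, the quadratic Wasserstein distance $W_2$ between $\mathrm{Bin}(N,\pi)$ and the Gaussian law with the same mean and variance is bounded (Rio \cite{Rio}). Second, the $\ell^2$ operator norm of $A-p\one\one^T/N$ has mean $O(N^{-1/2})$ (Lata{\l}a \cite{La}). The latter gives, simultaneously for all vectors $v$,
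\begin{equation}\label{lat}
\|Av\|_2\le N^{-1/2}\big(|\one^Tv|+\OP(1)\|v\|_2\big).
\end{equation}

Let $d_H$ be the Hellinger distance, whose square is subadditive over products. Let $\mathsf B(n,\pi)$ be the law of $n$ independent Bernoulli($\pi$) variables. All parameters $\pi,\pi'$ below stay in a compact subset of $(0,1)$, so that $d_H^2(\mathsf B(n,\pi),\mathsf B(n,\pi'))\le Cn(\pi-\pi')^2$. A \emph{switch} turns a uniformly chosen zero of a string into a one, and does nothing if there is no zero.

\begin{lemma}\label{switch}
After $k$ switches, $\mathsf B(n,\pi)$ is within Hellinger distance $Ck/n$ of $\mathsf B(n,\pi+k/n)$.
\end{lemma}

\begin{proof}
Markov kernels contract $d_H$, so by the triangle inequality we may take $k=1$. Both laws are exchangeable, and it suffices to compare the numbers of ones. For $l=n\pi+u$ with $|u|\le n^{2/3}$,
\[
\frac{\PP(\mathrm{Bin}(n,\pi+\frac1n)=l)}{\PP(\mathrm{Bin}(n,\pi)=l-1)}=\frac{(n-l+1)\pi}{l(1-\pi)}\Big(1+\frac1{n\pi}\Big)^l\Big(1-\frac1{n(1-\pi)}\Big)^{n-l}.
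\]
In the logarithm, the constant terms and the terms linear in $u/n$ cancel. The ratio is therefore $1+O(1/n+u^2/n^2)$. The other values of $l$ have mass $o(n^{-2})$ under both laws. Hence $d_H^2\le C/n^2$.
\end{proof}

We now prove the proposition. Let $d_j=\sum_l\theta_{jl}$, $y^*_j=d_j-Np$ and $y=(\Id-I_K)y^*$. The quantities $\|y^*\|_2$, $\one^Ty^*$ and $\one^Ty$ are $\OP(N)$. Put $\eta=NE\one-s\one$. We add about $s$ ones to each row. In the observed rows, we choose their positions so that the corresponding values of $y$ nearly cancel. Along a subsequence, each of $s^2/N$ and $Ks^2/N$ either tends to $0$ or is bounded away from $0$.

{\bf Step 1: hidden rows.} We first choose the new row sums $d'_l$, independently for $l>K$. If $s^2/N\to0$, let $d_l'=\min(d_l+s,N)$. Otherwise, let $(d_l,d_l')$ be a $W_2$-optimal coupling of $\mathrm{Bin}(N,p)$ and $\mathrm{Bin}(N,p')$. Then, for each $l$, we draw an independent uniform ordering of $[N]$. Row $l$ of $\theta$ has its ones in the first $d_l$ positions of this ordering, and row $l$ of $\theta'$ in the first $d'_l$.

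In the first case, Lemma \ref{switch} shows that the hidden rows of $\theta'$ are within squared Hellinger distance $CN\delta^2\to0$ of the required law. Moreover $\eta_l=0$ for all $l>K$, with high probability. In the second case the law is exact, and the $\eta_l$ are independent and centred. Rio's bound gives $\E\eta_l^2\le C(1+N\delta^2)\le Cs^2/N$. In both cases,
\begin{equation}\label{eta}
\Big(\sum_{l>K}\eta_l^2\Big)^{1/2}+\Big|\sum_{l>K}\eta_l\Big|=\OP(s),\qquad\text{whence}\quad\max_{l>K}|d'_l-d_l|=\OP(s).
\end{equation}
Let $\cH$ be the $\sigma$-field generated by the hidden rows of both matrices.

{\bf Step 2: observed rows.} We modify these rows independently, and only in hidden columns, so that (i) holds. We claim that this can be done with the following three properties.
\begin{itemize}
\item[(a)] The conditional law given $\cH$ of the new rows is within $\oP(1)$ of $\mathsf B(KN,p')$ in total variation.
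\item[(b)] With high probability, each row gains exactly $s$ ones, and given $(\theta,\cH)$ each entry is changed with probability at most $C\delta$.
\item[(c)] $\|I_KEy\|_2=\OP(K\delta)$.
\end{itemize}

\emph{Case $Ks^2/N\to0$.} By the local limit theorem and Chernoff's bound, with high probability every integer within $2\sqrt N$ of $Np$ is the value of $d_j$ for at least $\sqrt N/C$ hidden indices $j$. So we can choose, as a function of $\cH$, at least $N/C$ disjoint pairs $\{j,j'\}$ of hidden indices with $d_j+d_{j'}=\lfloor2Np\rfloor$. In each observed row, we pick uniformly $s/2$ of the pairs in state $(0,0)$, or all of them if there are fewer, and set them to $(1,1)$. With high probability each row has at least $N/C$ pairs in state $(0,0)$, which gives (b). Since $|y_j+y_{j'}|\le1$, we have $|(Ey)_i|\le\delta$, which gives (c).

For (a), consider one row. Condition on the set of pairs whose two entries agree, and on all entries outside these pairs. There are at least $N/C$ such pairs, except with exponentially small probability. Their states are independent Bernoulli variables of parameter $p^2/(p^2+(1-p)^2)$, and we apply $s/2$ switches to them. By Lemma \ref{switch}, the new row is within Hellinger distance $Cs/\sqrt N$ of $\mathsf B(N,p)$, and hence of $\mathsf B(N,p')$. Over the $K$ rows, the squared distance is at most $CKs^2/N\to0$.

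\emph{Case $Ks^2/N$ bounded away from $0$.} Here constants may depend on the lower bound. Let $M$ be the largest power of $2$ not exceeding $\min(s,N/(sK))$. Then $M$ divides $s$, and $N/M\le CsK$. Let $n=\lfloor(N-K)/M\rfloor$, which is at least $\sqrt N/2$. We sort the indices $K+1,\dots,K+Mn$ by the value of $y_j$, and cut them into $M$ consecutive strata of size $n$. In each observed row, we make $s/M$ switches inside each stratum. By Hoeffding's inequality, with high probability every row has at least $(1-p)n/2$ zeros in every stratum. This gives (b).

By Lemma \ref{switch}, each stratum of each new row is within Hellinger distance $C\delta$ of $\mathsf B(n,p+s/(Mn))$. We have $|s/(Mn)-\delta|\le C\delta(K+M)/N$, and at most $K+M$ columns lie outside the strata. The total squared distance to $\mathsf B(KN,p')$ is thus at most $CK(K+M)\delta^2\le C(K^2\delta^2+\delta)\to0$. This gives (a).

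Given $\cH$ and the numbers of zeros in the strata, the switched sets are independent uniform subsets of the strata. So, on the event used for (b), $N(Ey)_i$ has conditional second moment at most $s^2\bar y^2+sV$. Here $\bar y=\OP(1)$ is the mean of the $Mn$ sorted values, and $V$ is their average variance within strata. Property (c) follows if we show that $V=\OP(sK)$.

Now $\sqrt V$ is the $L^2(0,1)$ distance from the empirical quantile function of these values to the functions that are constant on $M$ equal cells. For two distribution functions, the quantile coupling and the inequality $(u-u')^2\le4|\int_u^{u'}|v|\,dv|$ give $W_2^2\le4\int|v|\,|\mathsf F_1(v)-\mathsf F_2(v)|\,dv$. Hence the expected squared $W_2$ distance between the empirical law and the law of $y^*_1$ is at most
\[
\frac C{\sqrt N}\int|v|\,\PP(|y_1^*|\ge|v|)^{1/2}dv\le C\sqrt N .
\]
By Rio's bound, we may next replace the law of $y_1^*$ by $\mathcal N(0,Np(1-p))$. The standard Gaussian quantile function has variance at most $1$ on each of the two end cells. On the $l$-th cell, $1<l<M$, its oscillation is at most $C/\min(l-1,M-l)$. So its average variance within cells is at most $C/M$. Altogether, $V=\OP(\sqrt N+N/M)=\OP(sK)$.

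{\bf Step 3: proof of (ii).} Step 1 and (a) show that $\theta'$ has the announced law up to $o(1)$. In particular, \eqref{lat} also holds for $A'$. The row sums of $|E|$ are controlled by \eqref{eta} and (b). Given the hidden row sums, the number of changed hidden entries in a column is a sum of independent Bernoulli variables, with mean $\OP(s)$. By (b), the same holds for the observed entries given $(\theta,\cH)$, with mean at most $CK\delta\le Cs$. Taking conditional second moments, we get
\begin{equation}\label{col}
\sum_{j\le K}\mathsf c_j^2=\OP(K\delta^2),\qquad\sum_{j\le N}\mathsf c_j^2=\OP(N\delta^2).
\end{equation}

{\bf Step 4: proof of (iii).} We have $(\Id-\Lambda A')(m'-m)=\Lambda(Em-m_*\delta\one)$. With \eqref{mm}, this gives
\[
m'-m=\frac{\Lambda m_*}N\,Q'w,\qquad w=\eta+\Lambda Ey+\Lambda E\chi,
\]
where $\chi=Qy^*-y=I_Ky^*+\Lambda QAy^*$. By \eqref{lat} and $\E\|I_Ky^*\|_2^2\le NK$, we have $\|\chi\|_2=\OP(\sqrt{NK})$. By (b) and the Cauchy--Schwarz inequality, for $i\le K$ the conditional mean of $(E\chi)_i^2$ given $(\theta,\cH)$ is at most $C\delta^2\|\chi\|_2^2/N$. Moreover $I_K\eta=0$ with high probability. Together with (c), this yields
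\begin{equation}\label{w1}
\|I_Kw\|_2=\OP(K\delta).
\end{equation}

Next, split $w=u+u'$, where $u=(\Id-I_K)(\eta+\Lambda Ey)$ is $\cH$-measurable. With high probability, $u'=\Lambda I_KEy+\Lambda E\chi$. By (c) and \eqref{col},
\[
\|A'u'\|_\infty\le\frac{\|u'\|_1}N\le\frac CN\big(\sqrt K\,\|I_KEy\|_2+\|\mathsf c\|_2\|\chi\|_2\big)=\OP(\sqrt K\delta).
\]
Given the hidden row sums, the variables $(Ey)_l$, $l>K$, are independent. They have mean $(d_l'-d_l)\one^Ty/N^2$ and variance at most $|d'_l-d_l|\,\|y\|_2^2/N^3$. With \eqref{eta}, this shows that $\|u\|_2+|\one^Tu|=\OP(s)$. Then \eqref{lat} gives $\|A'u\|_2=\OP(\sqrt N\delta)$. For an i.i.d.\ Bernoulli row independent of $\cH$, the conditional second moment of $(A'u)_i$ is at most $N^{-2}(|\one^Tu|^2+\|u\|_2^2)$. So (a) gives $\|I_KA'u\|_2=\OP(\sqrt K\delta)$. Consequently,
\begin{equation}\label{w2}
\|I_KA'w\|_2=\OP(K\delta),\qquad\|A'w\|_2=\OP(\sqrt{NK}\,\delta).
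\end{equation}
Finally, $Q'=\Id+\Lambda A'+\Lambda^2A'Q'A'$, and $\|I_KA'v\|_2\le\sqrt{K/N}\,\|v\|_2$ for every $v$. By \eqref{w1} and \eqref{w2}, $\|I_KQ'w\|_2=\OP(K\delta)$. This proves (iii). \qed

\end{document}
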